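\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\CT}{\mathit{CT}}
\newcommand{\soph}{\mathrm{soph}}
\newcommand{\hGL}{h^{\GL}}
\newcommand{\hstr}{h^{\mathrm{str}}}

\title{Cutting Orbits into Blocks:\\[4pt]
\large The Maximal Gap Theorem by Pigeonhole}
\author{Claude}
\date{Autonomous unpublished manuscript}

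\begin{document}
\maketitle

\begin{abstract}
Banerjee's maximal gap theorem gives stochastic normal strings that look
antistochastic when the only models allowed are orbits of subgroups of
$\GL(n,2)$. We prove it, including the bound on the fraction of
exceptions, from the pigeonhole principle and the two-part code. Cutting
every orbit into blocks of one fixed length reduces the construction to
the inequality $2^k<k!$. The proof uses no tail bound, no concentration
estimate and no enumeration of models. The strings it gives have the form
$yf(y)$: an incompressible message followed by computable check bits.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Orbit models and the maximal gap}

In algorithmic statistics a model for a string $x\in\{0,1\}^n$ is a
finite set containing it, and $h_x(\alpha)$ is the log-size of the
smallest model of complexity at most $\alpha$~\cite{VV04,VS17}.
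Banerjee~\cite{B26} introduced the variant $\hGL_x$ in which the models
are orbits of linear groups. For $\alpha$ below $C(x)$, both functions
lie between $C(x)-\alpha$ and $n-\alpha$, up to logarithmic terms. The
\emph{maximal gap theorem}~\cite[Theorem~8.2]{B26} says that a single
string can have $h_x$ on the lower line and $\hGL_x$ on the upper one.
Moreover, this holds for almost every element of a simple set $S$ of
prescribed size $2^m$.

\subsection{Earlier arguments}

The proof in~\cite{B26}, the only one we know of, samples $S$ point by
point. A Chernoff bound, with a threshold depending on the orbit,
controls the intersection of $S$ with each orbit, and a second
concentration estimate controls $|S|$. Then, for each complexity and each
size, the union of all orbits within those bounds is enumerated, and $x$
is coded by its position in the part of this union that lies in $S$.

The closest precedent concerns Hamming balls; see Vereshchagin and
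Shen~\cite[Proposition~27]{VS17}. There $x$ is a typical word of a
list-decodable code, obtained by a union bound over the balls of
\emph{one} radius. One radius is enough because a large ball can be
covered economically by smaller balls, which is the covering condition of
Vereshchagin and Vit\'anyi~\cite{VV10}. For linear orbits this condition
is left open in~\cite[Question~7.2]{B26}. The analogous sets for affine
subspaces are the evasive sets of Pudl\'ak and R\"odl~\cite{PR04}; see
also~\cite{G11}.

\subsection{The idea and the results}

Our observation is that the pieces covering an orbit need not be orbits.
It is enough that there are few possible pieces. So we cut each orbit, in
lexicographic order, into blocks of $2^{n-m}$ strings. The bound on the
number of orbits holds unchanged for blocks, and at this block length the
parameters $m$ and $n$ cancel from the count.

\begin{enumerate}[label=(\arabic*)]
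\item \emph{The proof} (Section~\ref{sec:gap}). One count gives a
function whose graph $S$ has few points in every block. One two-part code
then gives the lower bounds on both $h_x$ and $\hGL_x$.
\item \emph{Complements} (Section~\ref{sec:compl}). The intersection
bound that we prove is also necessary, up to a polynomial factor, and the
sophistication of most elements of $S$ can be bounded directly.
Section~\ref{sec:gap} uses neither fact.
\end{enumerate}

From~\cite{B26} we keep the plan of taking typical elements of the first
suitable set, the count of subgroups by generators, and the use of pieces
of $S$ as strong models. The factorial estimate is the usual one for
list-decodable codes, as in~\cite{VS17}, and cutting a set into
consecutive pieces is a standard device~\cite{VV04}. Applying that device
to the orbits, and taking $S$ to be a graph, makes the following changes.

\begin{center}
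\begin{tabularx}{\textwidth}{lXl}
\toprule
step & proof in~\cite{B26} & proof below\\
\midrule
intersections & Chernoff bound with a threshold for each orbit & $2^k<k!$\\
size of $S$ & concentration, within a factor $2$ & exactly $2^m$\\
bound on $\hGL_x$ & count the cheap models, enumerate their union, and
bound its intersection with $S$ & two-part code\\
\bottomrule
\end{tabularx}
\end{center}

\section{Preliminaries}

\subsection{Structure functions and strong models}

Let $X=\{0,1\}^n=\F_2^n$ with $n\ge2$. Logarithms are binary. The
parameters $m,t,\alpha$ are non-negative integers; rounding real ones
costs $O(1)$. We write $C$ for plain complexity, and $\CT(A\mid x)$ for
the least length of an everywhere halting program that sends $x$ to $A$.
The letter $c$ stands for any large enough constant, and
$\min\emptyset=\infty$.

We use two facts about complexity. Fewer than $2^j$ strings have
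complexity below $j$. Also, giving a set and then a position in it yields
the \emph{two-part code}
\begin{equation}\label{eq:twopart}
  C(x)\le C(A)+\log|A|+O(\log n)\qquad(x\in A\subseteq X).
\end{equation}

\begin{definition}[\cite{VV04,V16,M16}]
For $x\in X$, with $A$ ranging over the subsets of $X$ that contain $x$,
put
\begin{align*}
h_x(\alpha)&=\min\{\log|A| : C(A)\le\alpha\},\\
\hstr_{x,\varepsilon}(\alpha)&=\min\{\log|A| : C(A)\le\alpha,\
  \CT(A\mid x)\le\varepsilon\},\\
\soph(x)&=\min\{\alpha : h_x(\alpha)+\alpha\le C(x)+c\log n\}.
\end{align*}
We call $x$ \emph{$(\varepsilon,\delta)$-normal} when
$\hstr_{x,\varepsilon}(\alpha+\delta)\le h_x(\alpha)+\delta$ for every
$\alpha$. We call it \emph{stochastic with slack $t$} when some $A\ni x$
has $C(A)=O(\log n)$ and $C(A)+\log|A|\le C(x)+t+c\log n$. Slack $0$ is
ordinary stochasticity, $\soph(x)=O(\log n)$.
\end{definition}

\subsection{Linear orbit models}

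\begin{definition}[\cite{B26}]
A \emph{cell} is an orbit on $X$ of a subgroup of $\GL(n,2)$. With $p$
ranging over the orbit partitions of these subgroups, put
\[
  \hGL_x(\alpha)=\min\{\log|B| : x\in B\in p,\ C(p,B)\le\alpha\},
\]
and define $\soph^{\GL}(x)$ by using $\hGL_x$ in place of $h_x$.
\end{definition}

\section{The maximal gap}
\label{sec:gap}

Fix $m\le n$ and put
\[
  L=2^{n-m},\qquad k=n^4+n .
\]
The \emph{graph} of a function $f\colon\{0,1\}^m\to\{0,1\}^{n-m}$ is the
set of the $2^m$ concatenations $yf(y)\in X$.

\subsection{Blocks: one count for all cells}

\begin{lemma}[Blocks]\label{lem:blocks}
There is a function $f$, computable from $n$ and $m$, whose graph $S$
satisfies
\begin{equation}\label{eq:sparse}
  |S\cap B|<k\,\big\lceil|B|/L\big\rceil\qquad\text{for every cell }B .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Cutting.} List each cell in lexicographic order and cut the list
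into \emph{blocks} of $L$ strings, the last possibly shorter. Every
subgroup of $\GL(n,2)$ is generated by a list of $n^2$ matrices, since
its order is below $2^{n^2}$ and adjoining a new element at least doubles
a group. Such a list and one string determine a block, so there are at
most $2^k$ blocks.

\emph{Counting.} A block has at most $L^k/k!$ subsets of size $k$. A
given set of $k$ strings lies in the graph of at most a fraction $L^{-k}$
of all functions, because it either prescribes $k$ values or lies in no
graph. Hence the fraction of functions whose graph has $k$ or more points
in some block is at most
\[
  2^k\cdot\frac{L^k}{k!}\cdot L^{-k}=\frac{2^k}{k!}<1 .
\]
Let $f$ be the first of the remaining functions, found by exhaustive
search. A cell $B$ consists of $\lceil|B|/L\rceil$ blocks, which
gives~\eqref{eq:sparse}.
\end{proof}

\subsection{The theorem: one code for both bounds}

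\begin{theorem}[Maximal gap~{\cite[Theorem~8.2]{B26}}]\label{thm:gap}
For all $n$ and $c\log n\le m\le n$ there is a set $S\subseteq X$ with
$|S|=2^m$ and $C(S)=O(\log n)$ such that, for every $t\ge0$, all but a
$2^{-t}$ fraction of the strings $x\in S$ satisfy the following.
\begin{enumerate}[label=(\alph*),nosep]
\item $C(x)=m\pm O(t+\log n)$, and $h_x(\alpha)=m-\alpha\pm O(t+\log n)$
whenever $c\log n\le\alpha\le m$. The string $x$ is stochastic with slack
$t$ and $(O(\log n),O(t+\log n))$-normal.
\item $\hGL_x(\alpha)\ge n-\alpha-t-O(\log n)$ whenever
$\alpha\le m-t-c\log n$.
\end{enumerate}
Some $x\in S$ satisfies (a) and (b) for all $t$ at once, and has
$\soph(x)=O(\log n)$.
\end{theorem}

The slack in (a) is implicit in~\cite{B26}; see Section~\ref{sec:slack}.

\begin{proof}
Take $S$ from Lemma~\ref{lem:blocks}. Fewer than $2^{m-t}$ strings have
complexity below $m-t$, and in particular some $x\in S$ has $C(x)\ge m$.
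So it suffices to prove (a) and (b) for each $x\in S$ with
$C(x)\ge m-t$.

For any $A\subseteq X$ containing $x$, the set $S\cap A$ contains $x$ and
is computable from $A$, $n$ and $m$. Applying~\eqref{eq:twopart} to it
gives
\begin{equation}\label{eq:key}
  \log|S\cap A|\ \ge\ m-t-C(A)-O(\log n).
\end{equation}

(a) For $0\le j\le m$, exactly $2^{m-j}$ strings of $S$ share their first
$j$ bits with $x$. A total program that knows $n,m,j$ computes this set
from those bits. For a suitable $\varepsilon=O(\log n)$ and every
$\alpha$, the choice $j=\min(\alpha,m)$ therefore gives the middle
inequality in
\[
  h_x(\alpha+\varepsilon)\ \le\ \hstr_{x,\varepsilon}(\alpha+\varepsilon)
  \ \le\ \max(m-\alpha,0)\ \le\ h_x(\alpha)+t+O(\log n).
\]
The first inequality holds by definition and the last
by~\eqref{eq:key}. This chain gives normality and, once
$c\log n\ge\varepsilon$, the estimate for $h_x$. Finally
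$m-t\le C(x)\le m+O(\log n)$ by~\eqref{eq:twopart} with $A=S$, and $S$
itself shows that $x$ is stochastic with slack $t$.

(b) Let $x\in B\in p$ with $C(p,B)\le\alpha$, so that
$C(B)\le\alpha+O(1)$. By~\eqref{eq:sparse} and~\eqref{eq:key}, and since
$\log k=O(\log n)$,
\[
  \log\big\lceil|B|/L\big\rceil\ \ge\ m-t-\alpha-d\log n
\]
for a constant $d$ independent of $c$. If $c>d$ and
$\alpha\le m-t-c\log n$, the right side is positive. Then $|B|>L$, so
removing the ceiling loses at most one bit. Adding $\log L=n-m$ gives
$\log|B|\ge n-\alpha-t-d\log n-1$.
\end{proof}

The separation of sophistications~\cite[Corollary~8.3]{B26} follows as it
does there.

\begin{corollary}\label{cor:sep}
Let $m\le n-t-c'\log n$ with $c'$ large enough. Then the strings $x\in S$
with $C(x)\ge m-t$ have $\soph^{\GL}(x)\ge C(x)-t-O(\log n)$. For $t=0$
they also have $\soph(x)=O(\log n)$.
\end{corollary}

\begin{proof}
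Throughout the range of (b), $\hGL_x(\alpha)+\alpha$ is at least
$m+c'\log n-O(\log n)$, which exceeds $C(x)+c\log n$. Hence
$\soph^{\GL}(x)>m-t-c\log n$, while $C(x)\le m+O(\log n)$. The last claim
is (a) with $t=0$.
\end{proof}

\begin{remark}
Groups enter only through the number of blocks. The proof therefore also
gives the extension noted in~\cite{B26}, to any family of at most $2^q$
subsets of $X$ that can be listed from $n$, where $q$ is a polynomial in
$n$. A member of the family and one string determine a block, so one can
take $k=q+n+2$.
\end{remark}

\section{Complements}
\label{sec:compl}

\subsection{Necessity: the intersection bound}

Both proofs construct a single set $S$ that serves for every $t$. Any
proof that does so establishes~\eqref{eq:sparse}, with some polynomial in
place of $k$.

\begin{proposition}[Converse]\label{prop:converse}
Let $S\subseteq X$ be non-empty, with $C(S)=O(\log n)$ and
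$\log|S|\le m+O(\log n)$. Suppose that, for every $t$, all but a $2^{-t}$
fraction of $S$ satisfy Theorem~\ref{thm:gap}(b). Then
$|S\cap B|\le n^{O(1)}\lceil|B|/L\rceil$ for every cell $B$.
\end{proposition}

\begin{proof}
Let $(p,B)$ be the first pair that maximises
$|S\cap B|/\lceil|B|/L\rceil$, and put $r=|S\cap B|\ge1$. The pair is
computable from $S$ and $m$, so $\alpha=C(p,B)$ is $O(\log n)$. Let $t$
be least with $2^{-t}|S|<r$. Then $t\le m-\log r+O(\log n)$, and some
$x\in S\cap B$ satisfies (b). If $\alpha>m-t-c\log n$, then
$\log r=O(\log n)$. Otherwise (b) gives
$\log|B|\ge\log L+\log r-O(\log n)$. In both cases the maximal ratio is
$n^{O(1)}$.
\end{proof}

\subsection{Stochasticity: the dependence on \texorpdfstring{$t$}{t}}
\label{sec:slack}

The statement in~\cite{B26} says ``stochastic'' without a parameter, and
its proof gives slack $t$, as ours does. In the assertion about all but a
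$2^{-t}$ fraction, some dependence on $t$ has to be understood. For $m=n$
and $t>n$ that assertion covers every string of length $n$, and
non-stochastic strings exist~\cite[Proposition~4]{VS17}.

One can instead put this dependence into a bound on $\soph(x)$, which
gives stochasticity with no slack whenever $t=O(\log n)$. This goes
beyond what is proved in~\cite{B26}. It uses the standard lists of
strings of bounded complexity~\cite[Section~4]{VS17}.

\begin{proposition}\label{prop:soph}
The property $\soph(x)\le t+O(\log n)$ may be added to
Theorem~\ref{thm:gap}(a).
\end{proposition}

\begin{proof}
Take an integer $K=O(n)$ exceeding the complexity of every string in $X$,
and put $s=m-t-1-\lceil\log K\rceil$. If $s<0$, the model $\{x\}$ gives
the bound for every $x\in S$.

Otherwise, for each $\kappa<K$, enumerate the strings in $X$ of
complexity at most $\kappa$ and group them into batches of $2^s$ as they
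appear. The incomplete batches hold fewer than $K2^s\le2^{m-t-1}$ strings
in all. Any other $x\in S$ lies in one of the fewer than $2^{\kappa+1-s}$
complete batches for $\kappa=C(x)$. That batch has log-size $s$ and
complexity at most $C(x)-s+O(\log n)$, so
$\soph(x)\le C(x)-s+O(\log n)\le t+O(\log n)$.

Now apply the theorem with $t+1$ in place of $t$, which excludes at most
$2^{m-t-1}$ further strings. The extra bit is absorbed by the constants.
\end{proof}

\begin{thebibliography}{9}

\bibitem{B26}
R.~Banerjee.
Orbits as strong models: Kolmogorov structure function under symmetry.
arXiv:2609.40290, 2026.

\bibitem{G11}
V.~Guruswami.
Linear-algebraic list decoding of folded Reed--Solomon codes.
In \emph{IEEE Conference on Computational Complexity}, 2011.

\bibitem{M16}
A.~Milovanov.
Algorithmic statistics: normal objects and universal models.
In \emph{Computer Science in Russia}, 2016. arXiv:1512.04510.

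\bibitem{PR04}
P.~Pudl\'ak and V.~R\"odl.
Pseudorandom sets and explicit constructions of Ramsey graphs.
In \emph{Complexity of Computations and Proofs}, Quaderni di
Matematica~13, 2004.

\bibitem{V16}
N.~Vereshchagin.
Algorithmic minimal sufficient statistics: a new approach.
\emph{Theory of Computing Systems}~58, 2016.

\bibitem{VS17}
N.~Vereshchagin and A.~Shen.
Algorithmic statistics: forty years later.
In \emph{Computability and Complexity}, Springer, 2017.
Numbering as in arXiv:1607.08077.

\bibitem{VV04}
N.~Vereshchagin and P.~Vit\'anyi.
Kolmogorov's structure functions and model selection.
\emph{IEEE Transactions on Information Theory}, 50(12):3265--3290, 2004.

\bibitem{VV10}
N.~Vereshchagin and P.~Vit\'anyi.
Rate distortion and denoising of individual data using Kolmogorov
complexity.
\emph{IEEE Transactions on Information Theory}, 56(7):3438--3454, 2010.

\end{thebibliography}

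\end{document}
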